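# A Square-Root Law for Latent Search in Combinatorial Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Latent space solvers for Combinatorial Optimization replace search over solutions, or over network weights, with search in a continuous space of dimension $d$. We ask how small $d$ can be before this space necessarily contains bad second-order critical points. For a network with $D$ weights, if $d\ge3$ and $d(d+1)/2>D$, we construct a proper map from a $d$-dimensional manifold to the weights under which every second-order critical point of every objective with bounded Hessian is approximately stationary in all $D$ weights. No such map exists if $d(d+3)/2\le D$. For a problem whose costs span $N$ dimensions, the same condition, with $N$ in place of $D$, gives a decoder on the flat torus whose second-order critical points are $\varepsilon$-optimal on every instance.

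For the metric Travelling Salesman Problem on $n\ge5$ cities, consider decoders that are not given the distances and that contain a prescribed policy of full support. The least latent dimension is then exactly $n-2$, for all small $\varepsilon$. For planar Euclidean instances, $\lceil2\sqrt n\rceil$ dimensions suffice, and $\Theta(n)$ are necessary and sufficient if the landscape, with a regularizer allowed, must be polynomially conditioned. The constructions prove existence; we do not show that they can be evaluated or learned efficiently.

## 1. Introduction

A neural policy for Combinatorial Optimization (CO) is usually improved on each new instance by some form of search. Active Search (Bello et al., 2016) updates all the weights, and Efficient Active Search (Hottung et al., 2022) updates a subset. Latent methods (Hottung et al., 2021; Chalumeau et al., 2023) move a short vector that conditions the decoder. Latent Guided Sampling (LGS; Surendran et al., 2025) combines the two ideas, with Metropolis moves in the latent space and stochastic gradient steps on the last layer.

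All these methods rely on the hope that a small search space does not create traps. The analysis of LGS leaves this open: it identifies a limiting distribution when the adapted parameters converge, but it does not bound the cost of that distribution. The experiments show that dimension matters. On vehicle routing with 100 customers, a latent space of dimension 2 performs much worse than one of dimension 100.

It is natural to expect that avoiding traps takes one latent coordinate for each direction in which the objective can vary. We show that about the square root of that number suffices. A map from $\mathbb R^d$ has only $d$ first derivatives, but it has $d(d+1)/2$ second derivatives, and negative curvature is enough to escape a critical point. The difficulty is to supply that curvature at every point and for every objective, while ensuring that minimizers still exist.

Our contributions are the following.

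- We show that $D$ weights can be searched through $\sqrt{2D}+O(1)$ latent coordinates without losing approximate stationarity. The map is independent of the network and of the objective, and its dimension is optimal to within one for $D\ge5$ (Theorem 5.1). The latent manifold has nontrivial topology.
- We prove the corresponding law for global near-optimality, on a flat torus, for every CO problem with a compact instance set and Lipschitz costs (Theorem 5.2). A version covers the two objectives that underlie LGS (Corollary 5.3).
- For decoders that are not given the distances, we obtain the exact threshold $n-2$ for the metric Travelling Salesman Problem (TSP), when a full-support base policy must be included and the tolerance is small (Corollary 6.1). For the Euclidean TSP with a polynomially conditioned regularized landscape, we obtain the order $\Theta(n)$ (Theorem 6.2).

## 2. Related Work

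**Landscapes of solution samplers.** The closest work is by Caramanis et al. (2023), who ask how many parameters a solution sampler needs to have a benign landscape. Their entropy-regularized mixture of exponential families can be optimized in polynomially many first-order steps. It uses at least one parameter per linear feature of a solution, hence order $n^2$ for the TSP. Their samplers, like ours, need not be efficient. Theorem 5.2 reduces the count to its square root, with no regularizer but also with no rate. Theorem 6.2 keeps a polynomial rate with $O(n)$ parameters on Euclidean instances. Its proof borrows their idea of a small mixture component that supplies a gradient signal.

**Smooth parametrizations.** Levin et al. (2025) characterize the surjective parametrizations that send second-order critical points to stationary points. A smooth surjection onto $\mathbb R^D$ needs $D$ variables. Theorem 5.1 shows that allowing any positive tolerance lowers this to about $\sqrt{2D}$. Training through low-dimensional maps is studied by Li et al. (2018) and Cheng et al. (2026), who use random maps and a given loss.

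An inequality resembling ours governs the Burer–Monteiro method (Boumal et al., 2020; Waldspurger & Waters, 2020). There it bounds the rank of a matrix factor for a semidefinite program with a generic cost. Here it bounds the total number of variables and holds for every cost.

**Geometry.** The dimension count behind the necessity parts of Theorems 5.1 and 5.2 is Kuiper's, from the theory of tight immersions (see Banchoff & Kühnel, 1997). Our main contribution is the construction that nearly attains it. Continuous open maps that raise dimension exist on manifolds of dimension at least three (Walsh, 1975), but they cannot be smooth. The use of generic solutions of a partial differential equation to obtain nonvanishing derivatives goes back to Greene & Wu (1975).

## 3. Notation and Background

### 3.1. Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A point is **2-critical** for a $C^2$ function if the gradient vanishes there and the Hessian is positive semidefinite. This notion does not depend on coordinates and includes all local minima. A compact metric space has **dimension at most $s$** if it can be covered by $O(\delta^{-s})$ balls of radius $\delta$ as $\delta\to0$.

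### 3.2. Problem Setting

A problem consists of a finite set $\mathsf Y$ of feasible solutions, a compact set $\mathsf X\subset\mathbb R^m$ of instances, and a cost $C(y,x)$. Put $C^*(x)=\min_yC(y,x)$. Let $c_x\in\mathbb R^{\mathsf Y}$ be the vector $C(\cdot,x)$ minus its mean, and let

$$N=\dim\operatorname{span}\{c_x:x\in\mathsf X\}.$$

We assume $N\ge1$. For arbitrary linear costs over a polytope, $N$ is the dimension of the polytope.

### 3.3. Latent Search

A **decoder** is a $C^2$ map $z\mapsto p(\cdot|z)$ into the probability vectors on $\mathsf Y$. Its landscape on the instance $x$ is

$$J_x(z)=\sum_y p(y|z)\,C(y,x).$$

The same decoder must serve all of $\mathsf X$, so the search learns about $x$ only through costs. For an instance-conditioned model, $\mathsf X$ represents the instances that the conditioning does not distinguish. Some restriction of this kind is necessary, since an unrestricted decoder that sees $x$ needs no search at all.

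**Definition 3.1.** A decoder on $\mathbb T^d$ is **$\varepsilon$-benign** if $J_x(z)\le C^*(x)+\varepsilon$ for every $x\in\mathsf X$ and every 2-critical point $z$ of $J_x$.

Every $J_x$ has a minimizer on the torus, so a benign decoder represents a near-optimal policy for every instance.

Excluding bad 2-critical points is also necessary for excluding bad local minima in a stable way. Suppose a decoder of full support has a bad 2-critical point $z$. Add a small multiple of $b(\cdot)(\delta_{y}-\delta_{y'})$, where $C(y,x)>C(y',x)$ and $b$ has a nondegenerate minimum of value zero at $z$. Then $z$ becomes a strict local minimum with the same cost.

To discuss running time we need quantitative constants. Here we also allow an instance-independent regularizer $\mathcal R$, such as a negative log-prior.

**Definition 3.2.** Let $\kappa\ge1$. A decoder and a regularizer on $\mathbb R^d$ form an **$(\varepsilon,\kappa)$-benign model** if, for every $x\in\mathsf X$, the function $\bar J_x=J_x+\mathcal R$ has the following properties.

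1. Its gradient and Hessian are $\kappa$-Lipschitz, and it has a global minimizer of norm at most $\kappa$.
2. If $|\nabla\bar J_x(z)|\le1/\kappa$ and $\nabla^2\bar J_x(z)\succeq-I/\kappa$, then $J_x(z)\le C^*(x)+\varepsilon$.

Perturbed gradient descent from the origin reaches such a point with high probability in a number of steps polynomial in $\kappa$ and $\log d$ (Jin et al., 2017).

## 4. Latent Spaces from Heat Flow

This section outlines the construction. The proofs are in the appendices.

**Diffusion.** Write $z=(t,u)$ and regard the first latent coordinate as time. Suppose a vector-valued map $F$ solves $\partial_tF=\Delta_uF$. Then so does $\langle c,F\rangle$, for every cost $c$. At a 2-critical point of this function, the Hessian in $u$ is positive semidefinite with trace zero, so it vanishes. A 2-critical point must therefore satisfy about $d^2/2$ equations. A generic solution avoids them for a family of costs of nearly that dimension.

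**Periodicity.** Heat flow loses information, so it cannot return to its initial state. We restore that state by rearranging the variable $u$ with a diffeomorphism. A sufficiently fine rearrangement of the final values looks like the initial data after a short time of diffusion. Diffeomorphisms preserve 2-critical points, and so we can close the time interval into a circle. This step needs $d\ge3$.

**Sources.** Rearrangement only recovers values in the convex hull of the final values. For maps into the probability simplex, diffusion shrinks that hull. We push it outwards again with small heat sources. Each source is placed in a strongly saddle-shaped region, and can create a minimum only for costs that are already almost minimized there.

## 5. Theoretical Results

### 5.1. Latent Search over the Weights of a Given Network

We first compare latent search with fine-tuning all the weights $\theta\in\mathbb R^D$. In this subsection the network is arbitrary and may see the entire instance.

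**Theorem 5.1.** *Let $D\ge1$ and $\varepsilon>0$.*

*(i) Suppose $d\ge3$ and $d(d+1)/2>D$. There are a connected $d$-dimensional manifold $\mathsf Z$ without boundary, covered by $\mathbb R^d$, and a smooth proper map $\Phi:\mathsf Z\to\mathbb R^D$ with the following property. For every $G\in C^2(\mathbb R^D)$ and every 2-critical point $z$ of $G\circ\Phi$,*

$$|\nabla G(\Phi(z))|\le\varepsilon\,\|\nabla^2G(\Phi(z))\|.\tag{1}$$

*(ii) Suppose $d(d+3)/2\le D$. For every $C^2$ map $\Phi$ from a $d$-dimensional manifold to $\mathbb R^D$ and every point $z$, there is a nonzero linear $G$ such that $z$ is 2-critical for $G\circ\Phi$. In particular, (1) fails.*

Since $(d+1)(d+2)/2=d(d+3)/2+1$, at most one dimension $d\ge3$ is undecided. Properness ensures that $G\circ\Phi$ has compact sublevel sets, and hence minimizers, whenever $G$ does.

If $G$ is $\beta$-smooth and $\mu$-strongly convex, (1) puts every 2-critical point within $\varepsilon^2\beta^2/(2\mu)$ of the global minimum. For a general $\beta$-smooth objective, it gives approximate stationarity in all $D$ directions. An affine map has this property only if $d\ge D$.

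### 5.2. Global Optimality on a Flat Latent Space

**Assumption 1.** For each $y$, the function $C(y,\cdot)$ is Lipschitz on $\mathsf X$.

**Assumption 2.** The set $\{c_x:x\in\mathsf X\}$ contains a neighborhood of zero in its span.

Assumption 1 holds for routing costs as functions of either distances or coordinates. Assumption 2 says that every cost direction can occur, and is used only for the lower bound.

**Theorem 5.2.** *Let $p_0$ be a distribution of full support on $\mathsf Y$.*

*(i) Under Assumption 1, suppose that*

$$d\ge3\qquad\text{and}\qquad \frac{d(d+1)}2>\min\{N,\,m+1\}.$$

*Then for every $\varepsilon>0$ there is an $\varepsilon$-benign decoder on $\mathbb T^d$ with $p(\cdot|0)=p_0$. It can be taken to be a masked autoregressive softmax policy whose logits, for each partial solution, are trigonometric polynomials in $z$.*

*(ii) Under Assumption 2, for all sufficiently small $\varepsilon$, there is no $\varepsilon$-benign decoder with $p(\cdot|0)=p_0$ when $d(d+3)/2\le N$. When $d(d+3)/2<N$, there is no $\varepsilon$-benign decoder at all.*

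The condition $p(\cdot|0)=p_0$ says that the latent space extends a pretrained policy. The term $m+1$ shows that the intrinsic dimension of the instances suffices, even when their costs span a much larger space.

**Corollary 5.3.** *Let Assumption 1 hold.*

*(i) For the softmax decoder of Theorem 5.2(i), every instance, and every sufficiently small constant step size, gradient descent on $J_x$ converges to an $\varepsilon$-optimal point from almost every initialization.*

*(ii) Let $\lambda,\varepsilon>0$, $d\ge3$ and $d(d+1)/2>m+2$. Define*

$$\pi_x(z)=\sum_yp(y|z)e^{-\lambda C(y,x)},\qquad J^\lambda_x(z)=\frac1{\pi_x(z)}\sum_yp(y|z)e^{-\lambda C(y,x)}C(y,x).$$

*There is an $\varepsilon$-benign decoder such that, for every $x$, each local maximum of $\pi_x$ satisfies $J_x\le C^*(x)+\varepsilon$, and each 2-critical point of $J_x^\lambda$ satisfies $J^\lambda_x\le C^*(x)+\varepsilon$.*

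Up to normalization, $\pi_x$ is the latent marginal of the LGS target under a uniform prior. If $z$ instead denotes the adapted parameters, $J^\lambda_x$ is the test objective of LGS. Part (ii) concerns these two landscapes and makes no claim about mixing times.

### 5.3. Polynomial Conditioning

The preceding results give no rate. A number of coordinates linear in $m$ does.

**Theorem 5.4.** *Suppose that $\mathsf X\subset[0,1]^m$, that $0\le C\le1$, and that each $C(y,\cdot)$ is $L$-Lipschitz for the supremum norm, with $L\ge1$. For every $\varepsilon\in(0,1]$ there is an $(\varepsilon,\kappa)$-benign model with*

$$d=8m+1,\qquad \kappa\le(2mNL/\varepsilon)^{O(1)}.$$

*The implied constant is absolute.*

## 6. Application to Routing Problems

For the metric TSP, take $\mathsf X=[1,2]^{\binom n2}$. All these distance vectors satisfy the triangle inequality.

**Corollary 6.1.** *Let $n\ge5$ and let $p_0$ be a distribution of full support on tours. For all sufficiently small $\varepsilon$, the least dimension of an $\varepsilon$-benign decoder for the metric TSP with $p(\cdot|0)=p_0$ is exactly $n-2$.*

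*Proof.* The TSP polytope has dimension $N=n(n-3)/2$ (Grötschel & Padberg, 1979). The map $x\mapsto c_x$ is linear and vanishes at the center of $\mathsf X$, so Assumption 2 holds. For $d=n-2$ we have $d(d+1)/2=N+1$. For $d=n-3$ we have $d(d+3)/2=N$. Apply Theorem 5.2. ∎

The upper bound holds for any compact set of symmetric distances.

For capacitated vehicle routing with $n\ge3$ customers and fixed demands, there are $n(n+1)/2$ edges and $n$ independent degree equations. Thus $N\le n(n-1)/2$, and $d=n$ suffices. For 100 customers this is the dimension used by Surendran et al. (2025). Their decoder sees the instance, so the agreement should not be read as an explanation of their experiment.

For the Euclidean TSP, take $\mathsf X=([0,1]^2)^n$, so that $m=2n$.

**Theorem 6.2.** *Consider the Euclidean TSP with $n\ge5$, and let $\varepsilon\in(0,1]$.*

*(i) There is an $\varepsilon$-benign decoder with $d=\lceil2\sqrt n\rceil$.*

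*(ii) There is an $(\varepsilon,\kappa)$-benign model with $d=16n+1$ and $\kappa\le(n/\varepsilon)^{O(1)}$.*

*(iii) Every $(\varepsilon,\kappa)$-benign model satisfies $d\log(3\kappa^3)\ge n\log n-O(n)$.*

Thus 20 coordinates remove all bad local minima for 100 cities in the plane. However, a model with $O(\sqrt n)$ coordinates must have $\kappa\ge n^{\Omega(\sqrt n)}$. For fixed $\varepsilon$ and polynomial $\kappa$, the required dimension is $\Theta(n)$.

## 7. Conclusion

Avoiding traps takes only a square-root number of latent coordinates, both for stationarity in the weights of a given network and for global optimality with a freely designed decoder. The bounds meet exactly for the metric TSP in the setting of Corollary 6.1.

Three questions remain. The general bounds leave one dimension undecided. We have no matching lower bound for Theorem 6.2(i). Finally, our maps may have very large descriptions, and we do not know how much of this compression is available to small networks obtained by training.

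## A. Preliminaries on Parabolic Equations

### A.1. Setting

For the constructions in Appendices A–D, fix $d\ge3$ and put

$$k=d-1,\qquad \ell=k+\frac{k(k+1)}2=\frac{d(d+1)}2-1.$$

Let $V$ be a Euclidean space, and let $\Gamma\subset V$ be a compact set of unit vectors of **dimension at most $\ell-1$**. Let $\Sigma$ be a closed connected Riemannian manifold of dimension $k$, with Laplacian $\Delta$.

We consider maps into $V/\Lambda$, where $\Lambda$ is either $\{0\}$ or a lattice. Their derivatives take values in $V$. For such a map $F$, the function $\langle c,F\rangle$ is locally defined up to a constant. We call $(c,z)$ a **critical pair** of $F$ if $c\in\Gamma$ and $z$ is 2-critical for $\langle c,F\rangle$. Two maps are close if they differ by a small $V$-valued function.

Critical pairs pass to the limit under $C^2$ convergence. Hence *the absence of critical pairs in a given compact set of pairs persists under $C^2$-small perturbations*. We call this property **openness**.

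Let $L_t$ be a smooth family of elliptic operators on $\Sigma$. In charts, $L_t=a:\nabla_u^2+b\cdot\nabla_u$ with $a\succ0$. For smooth $g:\Sigma\to V/\Lambda$ and a smooth $V$-valued source $S$, the equation

$$\partial_tF=L_tF+S,\qquad F(0,\cdot)=g\tag{2}$$

is solved by $F=g+w$, where $\partial_tw=L_tw+L_tg+S$ and $w(0,\cdot)=0$.

We use the standard existence theory, the smoothness of the fundamental solution at distinct times, and the maximum principle. We also use **backward uniqueness** (Lions & Malgrange, 1960): a smooth solution of a homogeneous linear second-order parabolic equation with smooth coefficients on a closed manifold, if it vanishes at one time, vanishes at all earlier times.

For a scalar function $\varphi(t,u)$, define in a chart

$$j\varphi=(\nabla_u\varphi,\ \nabla_u^2\varphi,\ \nabla_u\partial_t\varphi)\in\mathbb R^{\ell+k},\qquad j^+\varphi=(j\varphi,\ \partial_t^2\varphi)\in\mathbb R^{\ell+d}.$$

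At a 2-critical point of $\varphi$,

$$(L_t-\partial_t)\varphi\ge0,\quad\text{with equality only if } j\varphi=0.\tag{3}$$

Indeed, the left side equals $a:\nabla_u^2\varphi$. If it vanishes, then $\nabla_u^2\varphi=0$. Positive semidefiniteness of the full Hessian then forces the mixed derivatives to vanish.

### A.2. Generic Solutions

**Lemma A.1.** *Let $\Omega$ be a compact metric space of dimension at most an integer $s$. Let $A_\omega$ be affine maps between two fixed Euclidean spaces, Lipschitz in $\omega\in\Omega$, whose linear parts have rank at least $s+1$. Then almost every $\xi$ satisfies $A_\omega(\xi)\ne0$ for all $\omega$.*

*Proof.* Restrict $\xi$ to a ball, and cover $\Omega$ by $O(\delta^{-s})$ balls of radius $\delta$ with centers $\omega_i$. If $A_\omega(\xi)=0$, then $|A_{\omega_i}(\xi)|=O(\delta)$ for some $i$. The $(s+1)$-th singular value is bounded below by compactness. Each $i$ therefore accounts for a set of measure $O(\delta^{s+1})$. Let $\delta\to0$. ∎

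**Lemma A.2.** *Let $F$ solve (2), let $t_0>0$, and let $I\subset(0,\infty)$ be a compact interval. By adding to $F$ an arbitrarily small smooth solution of the homogeneous equation, we can arrange either of the following:*

*(a) $j\langle c,F\rangle\ne0$ on $\{t_0\}\times\Sigma$ for all $c\in\Gamma$;*

*(b) $j^+\langle c,F\rangle\ne0$ on $I\times\Sigma$ for all $c\in\Gamma$.*

*Proof.* Fix $t>0$ and $u\in\Sigma$. We claim that the derivatives in $u$ of order at most four, at $(t,u)$, of a scalar homogeneous solution can be prescribed arbitrarily.

Otherwise, a nonzero distribution $\mu$ supported at $u$ annihilates $\varphi(t,\cdot)$ for every solution $\varphi$. Let $U(t,s)$ be the solution operator. For $s<t$, the function $\mu_s=U(t,s)^*\mu$ is smooth. It solves the adjoint equation, which is parabolic in $t-s$, and $\mu_0=0$. Backward uniqueness gives $\mu_s=0$ for all $s<t$. Letting $s\uparrow t$ gives $\mu=0$, a contradiction.

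By the equation, $\nabla_u\partial_t\varphi$ equals $a:\nabla_u^3\varphi$ plus lower-order terms. Likewise, $\partial_t^2\varphi$ equals $(a\otimes a):\nabla_u^4\varphi$ plus lower-order terms. We can prescribe these quantities by choosing first the third and then the fourth derivatives. Thus $j^+$, and hence $j$, is onto at $(t,u)$.

By compactness, one finite-dimensional space $\mathcal E$ of solutions has this property at all the points concerned. For $c\ne0$, the map $\xi\mapsto\langle c,\xi\rangle$ sends $\mathcal E\otimes V$ onto $\mathcal E$. Apply Lemma A.1 to perturbations $\xi\in\mathcal E\otimes V$, in finitely many charts. In case (a), the pairs $(c,u)$ have dimension at most $\ell-1+k$ and the rank is $\ell+k$. In case (b), these numbers are $\ell-1+d$ and $\ell+d$. ∎

The next lemma deals with points where only $\partial_t^2$ is nonzero. Using this last derivative is what makes Corollary 6.1 exact.

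**Lemma A.3.** *Let $F$ solve (2), and let $I\subset(0,\infty)$ be a compact interval. There are smooth maps, arbitrarily close to $F$ in $C^2(I\times\Sigma)$, all of whose critical pairs $(c,z)$ with $z\in I\times\Sigma$ satisfy $\langle c,S(z)\rangle<0$.*

*Proof.* We may assume that Lemma A.2(b) holds for $F$. Let $w$ solve $(L_t-\partial_t)w=-\partial_t^2F$ with zero initial data. We show that $F+\eta w$ works for all small $\eta>0$.

If not, there are $\eta_i\downarrow0$ and critical pairs $(c_i,z_i)$ of $F+\eta_iw$ with $\langle c_i,S(z_i)\rangle\ge0$. A subsequence converges to a critical pair $(c,z)$ of $F$, at which

$$(L_t-\partial_t)\langle c,F\rangle=-\langle c,S\rangle\le0.$$

By (3), $j\langle c,F\rangle(z)=0$. Since $j^+$ does not vanish and the Hessian is positive semidefinite, $\partial_t^2\langle c,F\rangle(z)>0$. For large $i$ it follows that

$$(L_t-\partial_t)\langle c_i,F+\eta_iw\rangle(z_i)=-\langle c_i,S(z_i)\rangle-\eta_i\,\partial_t^2\langle c_i,F\rangle(z_i)<0.$$

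This contradicts (3). ∎

### A.3. Rearrangement

Let $g:\Sigma\to V/\Lambda$ be smooth, and let $h=g+w$ with $w:\Sigma\to V$ smooth. On the universal cover $\tilde\Sigma$, choose lifts $\tilde g$ and $\tilde h=\tilde g+w$. We say that **$h$ surrounds $g$** if

$$\tilde g(\tilde\Sigma)\subset\operatorname{int}\operatorname{conv}\tilde h(\tilde\Sigma).$$

By equivariance, it suffices to check this on a compact set that projects onto $\Sigma$. On such a set, finitely many values of $\tilde h$ suffice. The condition is therefore stable under uniformly small perturbations of $g$ and $h$.

An isotopy from the identity to a diffeomorphism $\psi$ determines a lift $\tilde\psi$ that commutes with deck transformations. Hence $w_\psi=\tilde h\circ\tilde\psi-\tilde g$ is a $V$-valued function on $\Sigma$, and $h\circ\psi=g+w_\psi$.

**Lemma A.4.** *If $h$ surrounds $g$, then $\psi$ can be chosen so that $e^{t\Delta}w_\psi$ is arbitrarily small in $C^2([\frac18,\frac38]\times\Sigma)$.*

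*Proof.* Triangulate $\Sigma$ with mesh $\delta\le1$. Lift the simplices into a compact subset of $\tilde\Sigma$ that does not depend on $\delta$. There is a fixed finite set of points whose images under $\tilde h$ contain, in their convex hull, all values of $\tilde g$ on this subset.

On each lifted simplex, write one value of $\tilde g$ as a convex combination of these images. Slice the simplex, by parallel hyperplanes in its own coordinates, into open convex cells whose volume fractions are the coefficients. Assign to each cell $B_i$ the corresponding point $a_i\in\tilde\Sigma$. Move these points by at most $\delta$ so that their projections to $\Sigma$ are distinct.

Let $w^*$ equal $\tilde h(a_i)-\tilde g$ on $B_i$. This defines $w^*$ almost everywhere on $\Sigma$. It is bounded independently of $\delta$, and has mean $O(\delta)$ on each simplex. Therefore

$$\Big|\int_\Sigma\zeta\,w^*\Big|=O(\delta)\,\|\zeta\|_{C^1}\qquad\text{for all }\zeta\in C^1(\Sigma).\tag{4}$$

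Choose $b_i\in B_i$ and a path in $\tilde\Sigma$ from $b_i$ to $a_i$. Collisions between two projected points have codimension $k\ge2$. After a small perturbation of the paths, no two projected points coincide at any time. By isotopy extension, there is a diffeomorphism $\psi_1$, isotopic to the identity, with $\tilde\psi_1(b_i)=a_i$ for all $i$.

Keep $\psi_1$ fixed. In each cell, take the radial vector field pointing to $b_i$ and cut it off near the boundary. Flowing for a long time gives a diffeomorphism $\psi_2$ that preserves every cell and moves all but an arbitrarily small part of $B_i$ arbitrarily close to $b_i$. The function $\tilde h\circ\tilde\psi_1$ is bounded on the lifted cells. So, for $\psi=\psi_1\circ\psi_2$, we can make $w_\psi$ arbitrarily close to $w^*$ in $L^1$.

Thus (4) holds for $w_\psi$. Take for $\zeta$ the heat kernel and its derivatives, which are bounded in $C^1$ for $t\in[\frac18,\frac38]$, and let $\delta\to0$. ∎

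## B. Closing the Heat Flow into a Loop

**Proposition B.1.** *Let $F:[0,1]\times\Sigma\to V/\Lambda$ be a smooth solution of $\partial_tF=\Delta F+S$, with $S$ supported in $[\frac12,\frac34]\times\Sigma$. Suppose that $F(1,\cdot)$ surrounds $F(0,\cdot)$. For every $\eta>0$ there are $T>1$ and a smooth map $f:(\mathbb R/T\mathbb Z)\times\Sigma\to V/\Lambda$ such that:*

*(i) $f$ is within $\eta$ of $F$ in $C^2([\frac38,1]\times\Sigma)$;*

*(ii) every critical pair $(c,z)$ of $f$ has $z\in[\frac12,\frac34]\times\Sigma$ and $\langle c,S(z)\rangle<0$;*

*(iii) if $\Lambda=\{0\}$, the values of $f$ lie within $\eta$ of the convex hull of the values of $F$.*

*Proof.* **Step 1: a window without critical pairs.** Apply Lemma A.2(a) at $t_0=\frac14$, with a perturbation small enough to preserve the surrounding condition. We keep the name $F$. By (3), there is no critical pair at time $\frac14$. By compactness, there is none on a window $I_0\times\Sigma$, where $I_0=[t_-,t_+]\subset[\frac18,\frac38]$ and $t_-<t_+$.

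Fix a smooth $\chi:I_0\to[0,1]$ that is zero near $t_-$ and one near $t_+$. By openness, there is $\eta_0>0$ with the following property. If $w_1,w_2$ have norm less than $\eta_0$ in $C^2(I_0\times\Sigma)$, then

$$F+(1-\chi)w_1+\chi w_2\tag{5}$$

has no critical pair on the window.

**Step 2: returning to the window.** Put $g=F(0,\cdot)$ and $h=F(1,\cdot)$, and take $\psi$ from Lemma A.4. Define the elliptic operator $\Delta^\psi\varphi=(\Delta(\varphi\circ\psi))\circ\psi^{-1}$. For a small $s>0$, put $T=1+s$. Let $L_t$ equal $\Delta$ for $t\le1$, equal $\Delta^\psi$ for $t\ge T$, and be a smoothly varying convex combination of the two in between. Extend $F$ by solving (2). The maximum principle gives

$$\sup|F(T,\cdot)-h|\le s\max\{\sup|\Delta h|,\ \sup|\Delta^\psi h|\}.$$

For $0\le t\le\frac12$, both $F(T+t,\psi(u))$ and $F(t,u)$ solve the ordinary heat equation. Their initial values differ by $w_\psi+O(s)$. Choosing first $\psi$ and then $s$, we make their difference smaller than $\eta_0/2$ in $C^2(I_0\times\Sigma)$.

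**Step 3: removing the other critical pairs.** With $\psi$ and $s$ fixed, apply Lemma A.3 on $[\frac18,T+\frac12]$ to obtain $F'$. Take $F'$ so close to $F$ that

$$w_1(t,u)=F'(T+t,\psi(u))-F(t,u),\qquad w_2(t,u)=F'(t,u)-F(t,u)$$

both have norm less than $\eta_0$ on the window.

**Step 4: gluing.** Put $F''=F'$ on $[t_+,T+t_-]\times\Sigma$. For $t\in I_0$, define $F''(T+t,\psi(u))$ to be the value of (5) at $(t,u)$. Near $t_-$ this equals $F'(T+t,\psi(u))$, and near $t_+$ it equals $F'(t,u)$. Hence $F''$ extends smoothly to $\mathbb R\times\Sigma$ by the rule

$$F''(T+t,\psi(u))=F''(t,u).$$

Choose a smooth family of diffeomorphisms $\psi_t$ with $\psi_t=\mathrm{id}$ for $t\in[0,1]$ and $\psi_{t+T}=\psi\circ\psi_t$. This is possible because $\psi$ is isotopic to the identity. Then $f(t,u)=F''(t,\psi_t(u))$ is $T$-periodic.

Critical pairs are preserved by the diffeomorphism $(t,u)\mapsto(t,\psi_t(u))$. So (ii) follows from Step 1 on the window and from Step 3 elsewhere. Property (i) holds if the perturbations in Steps 1 and 3 are small. So does (iii), because the flow after time 1 and the interpolation (5) both preserve convex hulls. ∎

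## C. Proof of Theorem 5.1

**Part (i).** Take $V=\mathbb R^D$ and $\Lambda=\mathbb Z^D$. Let $\Gamma$ be the unit sphere, which has dimension $D-1\le\ell-1$. Let $\Sigma$ be the product of a closed orientable surface of genus $D$ with $\mathbb T^{d-3}$.

Choose $D$ closed one-forms on $\Sigma$ with integer periods that are linearly independent in cohomology. Integrating them gives a map $g:\Sigma\to\mathbb T^D$ whose periods form a lattice of full rank. Let $F$ be the heat flow from $g$, with $S=0$. The image of the lift of $F(1,\cdot)$ contains a translate of that lattice. Its convex hull is $\mathbb R^D$, so $F(1,\cdot)$ surrounds $g$.

Proposition B.1 gives a map $f:M\to\mathbb T^D$, where $M=(\mathbb R/T\mathbb Z)\times\Sigma$, with no critical pair. Fix a Riemannian metric on $M$ and put $B=\max\|\mathrm df\|$. By compactness, there is $\beta>0$ such that, whenever $|c|=1$ and $\langle c,\mathrm df(z)\rangle=0$, the Hessian of $\langle c,f\rangle$ at $z$ has an eigenvalue at most $-\beta$.

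Let $\mathsf Z$ be a connected component of

$$\{(z,\theta)\in M\times\mathbb R^D:\ f(z)=\theta\bmod\mathbb Z^D\}.$$

It is a covering space of $M$, whose universal cover is $\mathbb R^d$. For $\delta>0$, the map $\Phi(z,\theta)=\delta\theta$ is proper, because $\mathsf Z$ is closed in $M\times\mathbb R^D$ and $M$ is compact. Locally, $\Phi$ is $\delta$ times a lift of $f$.

Consider a 2-critical point of $G\circ\Phi$ at which $\nabla G\ne0$, and put $c=\nabla G/|\nabla G|$. Then $\langle c,\mathrm df\rangle=0$, and

$$0\preceq\nabla^2(G\circ\Phi)=\delta|\nabla G|\,\nabla^2\langle c,f\rangle+\delta^2\,\nabla^2G(\mathrm df,\mathrm df).$$

Hence $\beta|\nabla G|\le\delta B^2\|\nabla^2G\|$. Take $\delta=\varepsilon\beta/B^2$.

**Part (ii).** In a chart at $z$, consider the linear map

$$c\longmapsto\big(\nabla\langle c,\Phi\rangle(z),\ \nabla^2\langle c,\Phi\rangle(z)\big).\tag{6}$$

Its target has dimension $d(d+3)/2\le D$. Either it has a nonzero kernel, or it is bijective and takes the value $(0,I)$. In both cases, $z$ is 2-critical for some $c\ne0$. ∎

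## D. Global Optimality

### D.1. Construction of the Decoder

Let $V=\{v\in\mathbb R^{\mathsf Y}:\sum_yv_y=0\}$, with closed unit ball $\mathbb B$. When applying Appendix B, we identify the affine hull of the probability simplex with $V$ by a translation. Write $\operatorname{gap}(c,p)=\langle c,p\rangle-\min_yc_y$.

**Proposition D.1.** *Let $\Gamma\subset V$ be as in Appendix A.1, let $p_0$ have full support, and let $\varepsilon\in(0,1]$. There is a smooth decoder $f$ on $\mathbb T^d$, everywhere of full support, such that $f(0)=p_0$ and $\operatorname{gap}(c,f(z))<\varepsilon$ for every critical pair $(c,z)$.*

*Proof.* Put $\tau=\varepsilon/8$ and $v_y=(1-\tau)\delta_y+\tau p_0$. Let $P$ be the convex hull of the $v_y$; it contains $p_0$. Choose $\rho\in(0,\tau]$ so that $P+4\rho\mathbb B$ lies in the open simplex, and put $K=P+\rho\mathbb B$.

For a unit vector $\nu\in V$, choose $y$ maximizing $\nu_y$ and write $v(\nu)=v_y$. For every $y'$, we have $\langle c,\delta_y-\delta_{y'}\rangle\le\sqrt2|c+\nu|$. Hence, for a unit vector $c$,

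$$|c+\nu|<\tau,\quad|p-v(\nu)|\le3\rho\quad\Longrightarrow\quad\operatorname{gap}(c,p)\le3\rho+2\sqrt2\,\tau<\varepsilon.\tag{7}$$

**Step 1: a saddle for each direction.** Let

$$\Gamma_\nu=\{c\in\Gamma:\langle c,\nu\rangle\le0,\ |c+\nu|\ge\tau\}.$$

This compact set contains no multiple of $\nu$. Let $\mathcal P$ be the $\ell$-dimensional space of polynomials

$$b\cdot u+\tfrac12u^\top Eu+t\operatorname{tr}E,\qquad b\in\mathbb R^k,\quad E=E^\top.$$

They solve the heat equation. No nonzero one has a 2-critical point: at such a point, $\operatorname{tr}E=0$ and $E\succeq0$, so $E=0$, and then $b=0$.

For $c\in\Gamma_\nu$, the map $H\mapsto\langle c,H\rangle$ from $\mathcal P\otimes\nu^\perp$ to $\mathcal P$ has rank $\ell$. By Lemma A.1, some $H$ satisfies $\langle c,H\rangle\ne0$ for all $c\in\Gamma_\nu$.

Put $Q=[0,1]\times\{|u|\le1\}$. Cut off $H(0,\cdot)$ outside a large ball, and let $\hat H$ be the heat flow on $\mathbb R^k$ of the result. As the radius grows, $\hat H\to H$ in $C^2(Q)$. By openness, we may fix a bounded $\hat H$, with values in $\nu^\perp$, that has no critical pair in $\Gamma_\nu\times Q$.

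**Step 2: adding a source.** Fix a smooth $\sigma\ge0$ supported in $[\frac12,\frac34]\times\{|u|\le1\}$. Let $W$ be the bounded solution of $\partial_tW=\Delta W+\sigma$ with zero initial data, and normalize $\sigma$ so that $W(1,0)=1$. Put $A=\sup|\hat H(0,\cdot)|^2/\rho$ and

$$F_\nu=v(\nu)+(\rho-Ar^2)\nu+r\hat H+(A+1)r^2W\nu.$$

This solves the heat equation with source $S_\nu=(A+1)r^2\sigma\nu$. For small $r>0$, depending on $\nu$, it has four properties.

1. *Its initial values lie in $K$.* Indeed, $(\rho-Ar^2)^2+r^2|\hat H(0,\cdot)|^2\le\rho^2$ when $Ar^2\le\rho$.
2. *It leaves $K$ in the direction $\nu$:* $\langle\nu,F_\nu(1,0)\rangle=\max_{p\in K}\langle\nu,p\rangle+r^2$.
3. *It stays near $v(\nu)$:* $|F_\nu-v(\nu)|<2\rho$ on $Q$, and $|S_\nu|\le\rho$ everywhere.
4. *It has no critical pair in $\Gamma_\nu\times Q$.* Indeed, up to a constant, $F_\nu/r=\hat H+O(r)$ in $C^2(Q)$.

By property 2, the unit vectors $\nu'$ with $\langle\nu',F_\nu(1,0)\rangle>\max_K\langle\nu',\cdot\rangle$ form an open neighborhood of $\nu$. Finitely many such neighborhoods cover the sphere. This gives directions $\nu_1,\dots,\nu_q$ with

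$$K\subset\operatorname{int}\operatorname{conv}\{F_{\nu_i}(1,0):1\le i\le q\}.\tag{8}$$

**Step 3: placing the sources on a torus.** Let $\Sigma$ be a flat torus of side at least $10R$, with points $u_0,\dots,u_q$ at mutual distance at least $10R$. Let $\zeta$ be a smooth cutoff with values in $[0,1]$, equal to one on the unit ball and to zero outside the ball of radius two. Let $F$ solve the heat equation with initial data and source

$$g(u)=p_0+\sum_{i=1}^q\zeta\Big(\frac{u-u_i}R\Big)\big(F_{\nu_i}(0,u-u_i)-p_0\big),\qquad S(t,u)=\sum_{i=1}^qS_{\nu_i}(t,u-u_i).$$

The supports in each sum are disjoint. So $g$ takes values in $K$, and $F$ takes values in $K+\rho\mathbb B$ for $t\le1$.

Lift to $\mathbb R^k$. The difference $F(t,u_i+u)-F_{\nu_i}(t,u)$ has initial data and source that are bounded uniformly in $R$ and vanish for $|u|\le R$. By the heat kernel formula, it tends to zero in $C^2(Q)$ as $R\to\infty$. In the same way, $F(1,u_0)\to p_0$. For large $R$, (8) shows that $F(1,\cdot)$ surrounds $g$, and properties 3 and 4 hold for $F$ around each $u_i$ with $i\ge1$.

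**Step 4: closing the loop.** Apply Proposition B.1 with $\eta$ small. The resulting map $f$ takes values in $P+3\rho\mathbb B$ and satisfies $|f(1,u_0)-p_0|<\rho$. By openness, it retains property 4 and the bound $|f-v(\nu_i)|<2\rho$ on the support of the $i$-th source.

Let $(c,z)$ be a critical pair of $f$. Then $z$ lies in the support of some source $i$, and $\langle c,\nu_i\rangle<0$. By property 4, $c\notin\Gamma_{\nu_i}$, so $|c+\nu_i|<\tau$.

Add the constant $p_0-f(1,u_0)$ to $f$. This keeps its values in the open simplex and does not change its critical pairs. Now (7) applies to each of them. An affine change of coordinates identifies the domain with $\mathbb T^d$ and sends $(1,u_0)$ to $0$. ∎

### D.2. Proof of Theorem 5.2

**Part (i).** If $|c_x|<\varepsilon/2$, every solution is $\varepsilon$-optimal. For the remaining instances, let

$$\Gamma=\{c_x/|c_x|:\ |c_x|\ge\varepsilon/2\}.$$

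This set lies in a sphere of dimension $N-1$. It is also a Lipschitz image of a compact subset of $\mathbb R^m$. Its dimension is therefore at most $\min\{N-1,m\}\le\ell-1$. Apply Proposition D.1 with tolerance $\min\{1,\varepsilon/\max_x|c_x|\}$.

Encode solutions as sequences, and mask the actions that have no feasible completion. The logarithms of the remaining conditional probabilities are finitely many smooth functions on $\mathbb T^d$. Approximate them in $C^2$ by trigonometric polynomials with the same values at $0$, and use these as logits. Since critical pairs pass to the limit and the gap in Proposition D.1 is strict, a sufficiently close approximation is $\varepsilon$-benign.

**Part (ii).** By Assumption 2, the vectors $c_x$ include all vectors of some norm $\rho_0>0$ in their span. Each such vector has mean zero, so its range $\max c-\min c$ is at least $\rho_0/\sqrt{|\mathsf Y|}$.

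Apply (6) to the decoder at $z=0$, with $c$ restricted to this span. If $d(d+3)/2\le N$, then $0$ is 2-critical for some $c$ of norm $\rho_0$, and

$$\operatorname{gap}(c,p_0)\ge\min_yp_0(y)\cdot\rho_0/\sqrt{|\mathsf Y|}.$$

If $d(d+3)/2<N$, the map (6) has a nonzero kernel. Then $0$ is 2-critical for both $c$ and $-c$. The two gaps add up to the range of $c$, whatever $p(\cdot|0)$ is. ∎

### D.3. Proof of Corollary 5.3

**Part (i).** Take a step size smaller than the inverse Lipschitz constant of $\nabla J_x$. For an analytic objective, gradient descent converges as soon as it has an accumulation point (Absil et al., 2005), and it has one on the torus. The initializations that converge to a critical point with a negative Hessian eigenvalue form a null set (Lee et al., 2019). The limit is therefore 2-critical for almost every initialization.

**Part (ii).** Let $B=\max|C|$, and consider the three families of costs

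$$C(\cdot,x),\qquad-e^{-\lambda C(\cdot,x)},\qquad(C(\cdot,x)-a)\,e^{-\lambda C(\cdot,x)}\quad(|a|\le B).$$

Their union is compact and has dimension at most $m+1\le\ell-1$. The proof in Appendix D.2 gives one decoder that is $\varepsilon'$-benign for all of them, for any chosen $\varepsilon'>0$.

A local maximum of $\pi_x$ is 2-critical for the second family. Since $e^{-\lambda C^*}-e^{-\lambda C}\ge\lambda e^{-\lambda B}(C-C^*)$, it satisfies $J_x-C^*\le\varepsilon'e^{\lambda B}/\lambda$.

Now let $z$ be 2-critical for $J^\lambda_x$, with value $a$. Then $z$ is 2-critical, with value zero, for $\pi_x\cdot(J_x^\lambda-a)$. This function is the landscape of a cost in the third family. Hence $0\le(C^*-a)e^{-\lambda C^*}+\varepsilon'$, so $a-C^*\le\varepsilon'e^{\lambda B}$. Take $\varepsilon'$ small. ∎

## E. Polynomial Conditioning

### E.1. Proof of Theorem 5.4

We obtain tolerance $6\varepsilon$ for $\varepsilon\le1/6$. Below, "polynomial" means bounded by a fixed power of $2mNL/\varepsilon$. The model has two registers and a switch. One register produces the output, while the other is free to move towards a short sketch of the instance.

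**Step 1: probes.** Fix $y_0\in\mathsf Y$. The functions $C(y,\cdot)-C(y_0,\cdot)$ span a space of dimension $N$. Choose among them a basis of maximal absolute determinant, indexed by $y_1,\dots,y_N$. By Cramer's rule, all the others have coefficients in $[-1,1]$. This is a barycentric spanner (Awerbuch & Kleinberg, 2008). Put

$$v(x)=\big(C(y_j,x)-C(y_0,x)\big)_{j\le N},\qquad\beta=\frac{\varepsilon}{2\sqrt N}.$$

If $|v(x)-v(x')|\le\beta$, an optimal solution for $x'$ is $\varepsilon$-optimal for $x$.

**Step 2: a sketch.** We use a random projection, in the manner of Hunt & Kaloshin (1999). Let $q=4m$ and $L'=3L\sqrt N$. For $\delta\le1$, there is a set $\mathcal N\subset\mathsf X$ of size at most $(L'/\delta)^m$ such that $v(\mathcal N)$ is $\delta$-dense in $v(\mathsf X)$. Put $\gamma=(\beta/4)\sqrt{\delta/L'}$. Choose an inverse-polynomial $\delta\le\beta/2$ with $2\sqrt{qN}\,\delta\le\gamma/8$.

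Let $A$ be a standard Gaussian $q\times N$ matrix. For $|u|\ge\beta/2$, we have $\mathbb P(|Au|\le\gamma)\le(2\gamma/\beta)^q$. The union bound over pairs in $\mathcal N$ is at most

$$(L'/\delta)^{2m}(2\gamma/\beta)^{4m}=4^{-2m}.$$

Also, $\|A\|\le2\sqrt{qN}$ with probability at least $3/4$. So some $A$ satisfies $\|A\|\delta\le\gamma/8$ and, with $s(x)=Av(x)$,

$$x',x''\in\mathcal N,\quad|s(x')-s(x'')|\le\gamma\quad\Longrightarrow\quad|v(x')-v(x'')|<\beta/2.$$

Multiply $A$ and $\gamma$ by the same inverse-polynomial factor so that $\sum_{i,j}|A_{ij}|\le1/(2N+2)$. Then $s(x)\in[-\frac12,\frac12]^q$.

For $b\in\mathbb R^q$, let $x'\in\mathcal N$ minimize $|s(x')-b|$, with ties broken in a fixed order. Let $\hat y(b)$ be a fixed optimal solution for $x'$. Suppose that $|b-s(x)|\le\gamma/4$, and choose $x''\in\mathcal N$ with $|v(x'')-v(x)|\le\delta$. Both $s(x'')$ and $s(x')$ lie within $3\gamma/8$ of $b$. Hence $|v(x')-v(x)|\le\beta$, and $\hat y(b)$ is $\varepsilon$-optimal for $x$.

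**Step 3: the model.** Apply $\sin$ coordinatewise, and define two distributions for $w\in\mathbb R^q$.

The first, $P_w$, is the law of $\hat y(\sin w+\sigma\xi)$, where $\xi$ is standard Gaussian and $\sigma=(\gamma/8)\sqrt{\varepsilon/q}$. Let $g(w)\in[0,1]$ be its expected cost minus $C^*(x)$. By Gaussian smoothing, the derivatives of $g$ up to order three are polynomially bounded. By Step 2 and Markov's inequality,

$$|\sin w-s(x)|\le\gamma/8\quad\Longrightarrow\quad g(w)\le2\varepsilon.\tag{9}$$

The second is

$$Q_w=\frac1{N+1}\sum_{j=0}^N\delta_{y_j}-\sum_{j=1}^N(A^\top\sin w)_j(\delta_{y_j}-\delta_{y_0}).$$

It is a probability vector. Its expected cost is $-\langle\sin w,s(x)\rangle$ plus a term independent of $w$.

Let $z=(w_0,w_1,\alpha)\in\mathbb R^{8m+1}$ and $t=\sin^2\alpha$. Define

$$p(\cdot|z)=(1-2\varepsilon)\big[(1-t)P_{w_0}+tP_{w_1}\big]+\varepsilon Q_{w_0}+\varepsilon Q_{w_1},$$

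$$\mathcal R(z)=\varepsilon t(1-t)+\tfrac\varepsilon2\big(|\sin w_0|^2+|\sin w_1|^2\big).$$

Neither depends on $x$. With $U(w)=\frac12|\sin w-s(x)|^2$, we have, up to a constant,

$$\bar J_x=(1-2\varepsilon)\big[(1-t)g(w_0)+tg(w_1)\big]+\varepsilon t(1-t)+\varepsilon U(w_0)+\varepsilon U(w_1).$$

This function is periodic and has polynomially bounded derivatives up to order three. This gives the first condition of Definition 3.2.

**Step 4: approximate critical points.** Suppose that $|\nabla\bar J_x|\le\eta$ and $\nabla^2\bar J_x\succeq-\eta I$ at $z$, where $\eta$ is a sufficiently small inverse polynomial. Let $h(t)$ denote $\bar J_x$ as a function of $t$ alone, so that $h''=-2\varepsilon$. With $a=|\sin2\alpha|$, the conditions in the variable $\alpha$ read

$$a|h'(t)|\le\eta,\qquad2h'(t)\cos2\alpha-2\varepsilon a^2\ge-\eta.$$

They imply $2\varepsilon a^3\le3\eta$. Since $a^2=4t(1-t)$, we may assume by symmetry that $t\le2(\eta/\varepsilon)^{2/3}\le\frac14$. Then $\cos2\alpha\ge\frac12$, so $h'(t)\ge-\eta$. This gives

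$$(1-2\varepsilon)g(w_0)\le(1-2\varepsilon)g(w_1)+\varepsilon+\eta.\tag{10}$$

In the variable $w_1$, we obtain $|\nabla U|\le\eta'$ and $\nabla^2U\succeq-\eta'I$, where $\eta'$ is at most a polynomial times $\eta^{2/3}$. Thus each coordinate $w$ of $w_1$, with the corresponding coordinate $s$ of $s(x)$, satisfies

$$|\cos w\,(\sin w-s)|\le\eta',\qquad\cos^2w-\sin w\,(\sin w-s)\ge-\eta'.$$

If $|\cos w|\le\frac14$, the left side of the second inequality is less than $-\frac13$, which is impossible for small $\eta'$. Hence $|\sin w-s|\le4\eta'$ in every coordinate.

For a suitable inverse-polynomial $\eta\le\varepsilon$, (9) now gives $g(w_1)\le2\varepsilon$. By (10), the components $P_{w_0}$ and $P_{w_1}$ together contribute at most $4\varepsilon$ to $J_x(z)-C^*(x)$. The other two contribute at most $2\varepsilon$. ∎

### E.2. Proof of Theorem 6.2

For (i), the choice $d=\lceil2\sqrt n\rceil$ gives $d(d+1)/2\ge2n+\sqrt n>m+1$, so Theorem 5.2 applies.

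For (ii), divide the costs by $\sqrt2\,n$ and apply Theorem 5.4 with $m=2n$, $N\le n^2$, $L=2$ and tolerance $\varepsilon/(\sqrt2\,n)$. Scaling back changes $\kappa$ by a polynomial factor.

For (iii), consider the $n!$ instances obtained by assigning the cities to $n$ equally spaced points on a circle of diameter one. Each has optimal cost at most $\pi$. Take a $\kappa^{-2}$-net of the latent ball of radius $\kappa$, of size at most $(3\kappa^3)^d$.

For each instance, a net point nearest to a global minimizer in this ball satisfies the hypotheses of condition 2 in Definition 3.2. The expected tour length there is at most $\pi+1<5$. So at that point the decoder returns a tour of length at most 10 with probability at least $\frac12$.

Now fix a tour. A chord spanning $j\le n/2$ positions has length $\sin(\pi j/n)\ge2j/n$. If the tour has length at most 10, its $n$ spans add up to at most $5n$. The instance is determined by the position of the first city, the spans, and their directions. The tour therefore has length at most 10 on at most

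$$n\,2^n\binom{5n}n\le n\,2^{6n}$$

of the instances. Summing the success probabilities over instances and net points gives

$$\frac{n!}{2}\le(3\kappa^3)^d\,n\,2^{6n}.$$

Taking logarithms completes the proof. ∎
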